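# Sparsified SGD with Bounded Memory: Near-Optimal Rates for Every Gradient Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

A local memory allows SGD to send a few coordinates per step and keep its $O(1/T)$ rate. The usual guarantee needs a buffer as large as the model and is expressed through the dimension. It does not tell us what can be achieved on a given kind of data, or with a smaller buffer.

We answer this question, up to logarithmic factors, for smooth $\ell_2$-regularized convex problems whose gradient entries are dominated by a random vector with any prescribed bounded law. Each of $W$ workers stores $S$ bits and uploads $B$ bits per step, with $S+B$ at least polylogarithmic. Beyond an explicit horizon, the minimax error after $T$ steps is

$$\frac{\sigma^2+\rho_n^2/B}{\mu WT},\qquad n=\max\{1,\lfloor S/B\rfloor\}.$$

Here $\mu$ is the regularization parameter, $\sigma^2$ is the second moment of the prescribed law, and $\rho_n$ measures the $\ell_1$ norm of the noise in an average of $n$ gradients. The lower bound covers all algorithms. A single linear sketch attains it knowing only the scale of the law.

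If only the sum of the messages is delivered (all-reduce), and $S\ge B$ with $B$ at least polylogarithmic, then $\rho_n^2$ is replaced by $\max_{u\le W}u\rho^2_{u^2n}$. In this case our algorithm uses the law. For Zipf features both results give power laws that do not involve the dimension.

**Keywords:** convex optimization, stochastic gradient descent, sparsification, memory, minimax lower bounds, all-reduce.

## Introduction

Cordonnier (2018) and Stich, Cordonnier and Jaggi (2018) showed that SGD in dimension $d$ can apply only $k$ coordinates per step without losing its asymptotic rate, provided the other coordinates are kept in a memory. Random sparsification without memory loses a factor $d/k$.

The experiments of Cordonnier (2018, Section 4.4) point to a question that this theory does not reach. On the text corpus RCV1, a gradient has about 71 nonzero entries out of 47,236, yet memory still saves about an order of magnitude in communication. The coordinates are also used very unevenly, and many are hardly ever sent. Neither the dimension nor the sparsity of one gradient describes this situation. Which property of the data determines how much must be sent, and how much must be stored?

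We show that it is the **$\ell_1$ norm of the noise in a batch of $S/B$ gradients**. A worker needs $S/B$ steps to transmit the contents of its memory. Up to logarithms, all that memory can offer is the cancellation that takes place among this many gradients.

We fix an arbitrary bounded law for the magnitudes of the gradient entries and consider all regularized convex problems compatible with it. For sufficiently long horizons, we prove three results.

- Theorem 3 is a lower bound for every algorithm, including biased compressors and every form of error feedback.
- Theorem 4 matches it up to logarithms with one algorithm for all laws. Its memory is a linear sketch with a nonlinear, exactly unbiased decoder.
- Theorem 10 gives the corresponding rate under all-reduce for $S\ge B$, again up to logarithms. For Zipf features with exponent $\alpha\in(1,2)$ and a large vocabulary, all-reduce has no polynomial cost in $W$ if $\alpha\ge4/3$. Otherwise it multiplies the compression term by $W^{4/\alpha-3}$.

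Section 1 defines the setting and Section 2 reviews earlier work. Section 3 contains the algorithms, theorems and proofs. Section 4 evaluates the rates on examples. Standard facts are collected in Appendix A.

## 1 Optimization under memory and bandwidth limits

### 1.1 Notations and definitions

We write $\|\cdot\|$ for the Euclidean norm and $c,C$ for positive absolute constants. For $d\ge2$, we minimize

$$f(x)=\mathbb E f_\xi(x)+\frac\mu2\|x\|^2,\qquad x\in\mathbb R^d,$$

where each $f_\xi$ is convex and differentiable. The minimizer is $x^\star$ and the minimum is $f^\star$.

**Definition 1 (profile).** A profile is the law of a random vector $A\in[0,G]^d$ that is not almost surely zero. A problem has this profile if the sample $\xi$ determines a vector $A(\xi)$ with this law such that

$$|\partial_jf_\xi(x)|\le A_j(\xi)\qquad\text{for all }x\text{ and }j.$$

The entries of $A$ may be arbitrarily dependent. We set

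$$\sigma^2=\mathbb E\|A\|^2,\qquad \chi=\frac{\operatorname{ess\,sup}\|A\|_1^2}{\mathbb E\|A\|_1^2}.$$

**Definition 2 (problem class).** Fix a profile, $L\ge\mu$ and $L_\infty\ge\mu d$. The class $\mathcal F$ consists of the problems with this profile that satisfy

$$f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac12\min\{L\|h\|^2,\;L_\infty\|h\|_\infty^2\}.$$

We write $\kappa=L/\mu$ and $\kappa_\infty=L_\infty/\mu$.

Every $L$-smooth function qualifies with $L_\infty=dL$. For logistic regression with feature vector $a$, one can take $A_j=|a_j|$ and $L_\infty=\mu d+\frac14\mathbb E\|a\|_1^2$. Minimizing over $h$ in Definition 2 gives

$$\|\nabla f(x)\|^2\le2L(f(x)-f^\star),\qquad\|\nabla f(x)\|_1^2\le2L_\infty(f(x)-f^\star).\tag{1}$$

### 1.2 Workers

There are $W$ workers and $T$ steps. In each step, every worker receives a fresh independent sample, writes $B\ge1$ bits on a public board, and keeps a private state of $S$ bits for the next step. The output $\hat x$ is computed from the board and the shared randomness.

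Computation within a step, shared randomness and reading the board are free. We therefore count uploads and persistent private memory. The iterate is public.

Our lower bounds allow workers to know the profile and to see the whole function $f_\xi$. Our algorithms use at most one gradient per sample.

Throughout, $\ell=\lceil C_0\log_2(2dWTG/\sigma)\rceil$ for a large absolute constant $C_0$. Since $\sigma\le G\sqrt d$, this dominates $\log(dWT)$.

### 1.3 The noise in a batch

**Definition 3.** For independent copies $A_1,\dots,A_n$ of $A$, let

$$\Psi_n=\sum_{j=1}^d\Big(\sum_{t=1}^nA_{tj}^2\Big)^{1/2},\qquad\rho_n=\frac{(\mathbb E\Psi_n^2)^{1/2}}n.$$

Thus $\rho_n$ measures the $\ell_1$ norm of an average of $n$ vectors with magnitudes $A_t$ and random signs.

**Lemma 1.** We have $\Psi_n^2\ge\sum_t\|A_t\|_1^2$ and

$$\frac{\sigma^2}n\le\frac{\mathbb E\|A\|_1^2}n\le\rho_n^2\le\min\Big\{\mathbb E\|A\|_1^2,\ \frac{d\sigma^2}n\Big\}.$$

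*Proof.* The first claim is the triangle inequality in $\mathbb R^n$, applied to the $d$ vectors $(A_{tj})_t$. It gives the lower bounds. The upper bounds follow from $\Psi_n\le\sum_t\|A_t\|_1$ and $\Psi_n^2\le d\sum_t\|A_t\|^2$. ∎

The two upper bounds reflect the sparsity of one gradient and the dimension. Section 4 shows that $\rho_n^2$ can be polynomially smaller than both.

## 2 Motivation and related work

### 2.1 Compression without memory

Wangni et al. (2018) sample coordinates according to their magnitudes. Sending $k$ of them on average adds variance at most $\|g\|_1^2/k$, which corresponds to the case $n=1$ of our rate.

Worst-case lower bounds for memoryless compression were proved by Mayekar and Tyagi (2020); see also Kim (2026). Barnes, Inan, Isik and Özgür (2020) treat a sparse Bernoulli model. Chen, Kairouz and Özgür (2021) give distribution-dependent bounds for one-hot samples. These bounds do not allow a worker to carry a private state from one sample to the next.

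Classes defined by coordinatewise frequencies and magnitudes were studied, without communication limits, by Duchi, Jordan and McMahan (2013).

### 2.2 Compression with memory

Error feedback with a full buffer moves the compression factor into lower-order terms (Stich et al., 2018; Stich and Karimireddy, 2020). Ivkin et al. (2019) combine it with sketched messages. Rothchild et al. (2020) keep the error in a sketch under a heavy-hitter assumption. Li et al. (2023) compress the buffer itself and pay for the worst-case variance of that compressor. None of these results is accompanied by a lower bound for a given profile and buffer size.

Braverman, Garg and Woodruff (2020) and Wu, Wang and Deng (2026) prove memory lower bounds for streams of coins and of Gaussian vectors. They resolve logarithmic effects for dense data, which we do not. We determine the polynomial dependence on memory and bandwidth for every profile.

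Under all-reduce, sparse messages become denser as they are added (Renggli et al., 2019). Theorem 10 determines how far memory can compensate for this.

### 2.3 A small memory: a first attempt

Suppose that a worker accumulates gradients in a sketch of $k$ linear measurements and decodes linearly. The resulting random map $M$ has rank at most $k$, so $\|M\|_F^2\ge(\operatorname{tr}M)^2/k$.

If $M$ is unbiased, then $\mathbb E\operatorname{tr}M=d$. Some basis vector therefore satisfies $\mathbb E\|Me_j\|^2\ge d/k$, and the dimension reappears even for 1-sparse inputs. Sparse recovery avoids the dimension, but it is biased. We need a decoder that is both nonlinear and unbiased.

### 2.4 Borrowed techniques

Our decoder combines compressed sensing with the nested subsampling and telescoping used for frequency moments by Indyk and Woodruff (2005) and Braverman and Ostrovsky (2013). Treating memory states as messages is standard; see Shamir (2014). The Fisher information bound for a single message is due to Barnes, Han and Özgür (2020). The main new step in the lower bound is a hard family adapted to an arbitrary profile (Lemma 9).

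## 3 Sparsified SGD with a sketched memory

### 3.1 The sketching operator and its properties

After padding with zeros, assume $d=2^H$. Fix an integer $r\ge1$, and let $\Phi$ and $\operatorname{Rec}$ be the sign matrix and recovery map of Fact 1.

Draw sets $[d]=I_0\supset I_1\supset\dots\supset I_H$, where $I_{i+1}$ is a uniformly random half of $I_i$. Let $P_i$ be the coordinate projection onto $I_i$.

**Definition 4.** The sketch $\operatorname{sk}(v)$ consists of $\Phi P_iv$ for $0\le i<H$ and the single entry of $v$ indexed by $I_H$. Set

$$v_i=2^iP_iv,\qquad\hat v_i=P_i\operatorname{Rec}(\Phi v_i).$$

The decoder returns

$$\operatorname{dec}(\operatorname{sk}(v))=v_H+\sum_{i<H}(\hat v_i-2P_{i+1}\hat v_i).$$

The sketch is linear and has $O(r\log^2d)$ entries. The decoded vector has at most that many nonzero coordinates.

**Lemma 2.** For every fixed $v$, the decoded vector $\hat v$ satisfies

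$$\mathbb E\hat v=v,\qquad\mathbb E\|\hat v-v\|^2\le\omega\|v\|_1^2,\qquad\omega=\frac{C\log d}r.$$

*Proof.* Since $v_{i+1}=2P_{i+1}v_i$, telescoping gives

$$\hat v-v=\sum_{i<H}(\mathrm{Id}-2P_{i+1})(\hat v_i-v_i).$$

Given $I_0,\dots,I_i$, the vector $\hat v_i-v_i$ is fixed and supported on $I_i$. The map $\mathrm{Id}-2P_{i+1}$ multiplies each of its entries by a sign of mean zero. The terms are therefore martingale differences. This proves unbiasedness and shows that

$$\mathbb E\|\hat v-v\|^2=\sum_{i<H}\mathbb E\|\hat v_i-v_i\|^2.$$

For any $y$, the inequality $\|y\|^2\le\|y\|_\infty\|y\|_1$ implies

$$\|y-\operatorname{top}_r(y)\|_1^2\le(\|y\|_1-\|y\|_\infty)^2\le\|y\|_1^2-\|y\|^2=\sum_{j\ne j'}|y_j||y_{j'}|.$$

Two distinct coordinates both belong to $I_i$ with probability at most $4^{-i}$. For $y=v_i$, the last sum thus has expectation at most $\|v\|_1^2$. Fact 1 now bounds each of the $H$ terms by $C\|v\|_1^2/r$. ∎

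### 3.2 Algorithm

Let $\Delta=\sigma/d$, and let $\operatorname{round}$ denote unbiased random rounding of each entry to a neighboring multiple of $\Delta$. Choose an integer $1\le n\le\max\{1,S/B\}$. Set $r=\lfloor nB/(C_1\ell^3)\rfloor$ for a large absolute constant $C_1$, and $R=\lfloor T/(4n)\rfloor$.

**Algorithm 1.** Start at $x_0=0$. In round $t=0,\dots,2R-1$:

1. Each worker $w$ draws a new independent sketch $\operatorname{sk}_w$ from the shared randomness and sets $m^w=0$.
2. For $n$ steps, it updates $m^w\leftarrow m^w+\operatorname{sk}_w(\operatorname{round}(\nabla f_\xi(x_t)))$.
3. It sends $m^w$ during the last of these steps and the following $n-1$ steps.
4. The public iterate becomes
$$x_{t+1}=x_t-\eta_t\hat g_t,\qquad\hat g_t=\frac1{nW}\sum_w\operatorname{dec}_w\big(m^w+\operatorname{sk}_w(n\mu x_t)\big).$$

The stepsizes and the averaged output $\hat x$ are those of Lemma 6, with $K$ as in Lemma 5.

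In units of $\Delta$, each entry of $m^w$ is an integer of magnitude at most $nd(G/\Delta+1)$, so it fits in $\ell$ bits. The whole sketch fits in $C_1r\ell^3\le nB$ bits. This is at most $S$ if $n\ge2$, and nothing is stored if $n=1$. Both budgets are respected.

Linearity also keeps the dense regularizer out of the workers' memories, an issue raised by Cordonnier (2018, Section 4.1.3).

### 3.3 Main contribution

**Theorem 3 (lower bound).** Fix any profile, and let $n=\min\{T,\max\{1,\lfloor S/B\rfloor\}\}$, where $S=\infty$ is allowed. Suppose that

$$WT\ge d\max\{G^2/\sigma^2,\ \chi/B\}.$$

For every algorithm, there is a problem in $\mathcal F$ on which

$$\mathbb Ef(\hat x)-f^\star\ge\frac c{\mu WT}\Big(\sigma^2+\frac{\rho_n^2}{B\ln(ed)}\Big).$$

**Theorem 4 (upper bound).** Let $1\le n\le\max\{1,S/B\}$ be an integer, and suppose that

$$nB\ge C\ell^3,\qquad T\ge C\ell\Big(n\kappa+\frac{\ell^4\kappa_\infty}{BW}\Big).$$

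On every problem in $\mathcal F$, Algorithm 1 satisfies

$$\mathbb Ef(\hat x)-f^\star\le\frac C{\mu WT}\Big(\sigma^2+\frac{\ell^4\rho_n^2}B\Big).$$

It uses the profile only through $G$ and $\sigma$, which set its numerical precision.

When both theorems apply with $n=\max\{1,\lfloor S/B\rfloor\}$, their first terms match up to a constant and their second terms match up to $O(\ell^5)$.

### 3.4 Analysis

#### 3.4.1 Bounding the variance

**Lemma 5.** Given $x_t=x$, the vector $\hat g_t$ has mean $\nabla f(x)$ and

$$\mathbb E\|\hat g_t\|^2\le v+2K\mu(f(x)-f^\star),\tag{2}$$

where

$$v=\frac{2\sigma^2/n+32\omega\rho_n^2}W,\qquad K=\kappa+\frac{2\omega\kappa_\infty}W.$$

*Proof.* Let $g_1,\dots,g_n$ be the rounded gradients of one worker, and let $y=\frac1n\sum_ig_i+\mu x$. Then $\mathbb Ey=\nabla f(x)$ and

$$\mathbb E\|y-\nabla f(x)\|^2\le(\sigma^2+d\Delta^2)/n\le2\sigma^2/n.$$

We have $|g_{ij}|\le A_{ij}+\Delta$. Fact 2 and Lemma 1 give

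$$\big(\mathbb E\|y-\nabla f(x)\|_1^2\big)^{1/2}\le2\big(\rho_n+d\Delta/\sqrt n\big)\le4\rho_n.$$

By Lemma 2, the worker's decoded vector divided by $n$ is unbiased, with variance at most

$$2\sigma^2/n+\omega\big(2\|\nabla f(x)\|_1^2+32\rho_n^2\big).$$

Averaging independent workers divides this by $W$. Adding $\|\nabla f(x)\|^2$ and applying (1) proves (2). ∎

#### 3.4.2 Stepsizes and averaging

The next lemma is a standard two-phase argument; compare Stich (2019).

**Lemma 6.** Run $2R$ steps of SGD from $x_0=0$ with unbiased estimates satisfying (2), where $R\ge K\ge1$. For $0\le t<R$, use

$$\eta_t=\frac1{2K\mu},\qquad\eta_{R+t}=\frac2{\mu(4K+t)}.$$

Let $\hat x$ be the average of the points $x_{R+t}$ with weights proportional to $4K+t-1$. Then

$$\mathbb Ef(\hat x)-f^\star\le\frac{16\sigma^2}\mu e^{-R/(2K)}+\frac{12v}{\mu R}.$$

*Proof.* Put $a_t=\mathbb E\|x_t-x^\star\|^2$ and $e_t=\mathbb Ef(x_t)-f^\star$. Strong convexity, (2) and $\eta_t\le1/(2K\mu)$ give

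$$a_{t+1}\le(1-\mu\eta_t)a_t-\eta_te_t+\eta_t^2v.$$

Since $\mu x^\star=-\mathbb E\nabla f_\xi(x^\star)$, we have $a_0\le\sigma^2/\mu^2$. After the first phase,

$$a_R\le e^{-R/(2K)}\frac{\sigma^2}{\mu^2}+\frac v{2K\mu^2}.$$

In the second phase, write $y=4K+t$. The recursion gives

$$(y-1)e_{R+t}\le\frac\mu2\big[(y-1)(y-2)a_{R+t}-y(y-1)a_{R+t+1}\big]+\frac{2v}\mu.$$

The right-hand sides sum to at most $8\mu K^2a_R+2vR/\mu$, and the weights sum to at least $R^2/2$. Convexity and $K\le R$ finish the proof. ∎

*Proof of Theorem 4.* The assumptions give $r\ge1$, $n\omega\le C\ell^4/B$ and $R\ge2K\ell$. In Lemma 6, the exponential term is then at most $16\sigma^2/(\mu WT)$. Substitute $v$ from Lemma 5 and use $R\ge T/(8n)$. ∎

#### 3.4.3 A family of hard problems

Choose bounded functions $\psi_j(a)\ge0$, and let $\bar\psi>0$ be a common upper bound. Let $\theta\in[-1/(2\bar\psi),1/(2\bar\psi)]^d$.

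A sample consists of $A$, drawn from the profile, and conditionally independent signs $\varepsilon_j$ with

$$\mathbb E[\varepsilon_j\mid A]=\theta_j\psi_j(A).$$

Its loss is $f_\xi(x)=-\sum_j\varepsilon_jA_jx_j$. This problem belongs to $\mathcal F$. With $c_j=\mathbb E[A_j\psi_j(A)]$,

$$f(x)-f^\star=\frac1{2\mu}\sum_j(\mu x_j-c_j\theta_j)^2.$$

Reveal all the magnitudes and all the algorithm's randomness, whose laws do not depend on $\theta$. Suppose that these and a finite-valued record $\Pi$ determine the output. Let $\mathcal I(\theta)$ be the Fisher information matrix of this whole observation.

**Lemma 7.** If $\operatorname{tr}\mathcal I(\theta)\le F$ for all $\theta$, then for some $\theta$,

$$\mathbb Ef(\hat x)-f^\star\ge\frac{(\sum_jc_j)^2}{2\mu(F+40d\bar\psi^2)}.$$

*Proof.* Given the revealed variables, the probability of each possible record is a positive polynomial in $\theta$. Apply Fact 3 to the estimator $\mu\hat x_j/c_j$ for each $c_j>0$. The error averaged over the prior is at least

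$$\frac1{2\mu}\sum_j\frac{c_j^2}{\mathbb E\mathcal I_{jj}+4\pi^2\bar\psi^2}.$$

Cauchy–Schwarz gives the claim. ∎

For a first application, take $\psi_j(a)=a_j$ and $\bar\psi=G$. Then $\sum_jc_j=\sigma^2$. Even the full samples have Fisher information of trace at most $\frac43WT\sigma^2$. Hence, if $WT\ge dG^2/\sigma^2$, some problem in $\mathcal F$ has

$$\mathbb Ef(\hat x)-f^\star\ge\frac{c\,\sigma^2}{\mu WT}.\tag{3}$$

#### 3.4.4 Bounding the information

Divide time into blocks, and call one worker during one block a *player*. Let $\Pi$ list all messages and all memory states passed between blocks. Suppose that each player writes at most $Q$ bits of this record. Given the revealed variables, two properties hold.

- **(a)** For every value $z$, the set of sign patterns with $\Pi=z$ is a product set over the players.
- **(b)** Once the signs of all players but one are fixed, $\Pi$ takes at most $2^Q$ values.

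For (a), induction over the steps shows that $\Pi=z$ exactly when each player, started from the state and shown the messages listed in $z$, writes its own part of $z$. For (b), the bits written by the remaining player suffice to simulate all the others.

**Lemma 8.** Suppose that the samples are divided among $J$ players, each holding at most $N$ samples, and that (a) and (b) hold. Then

$$\operatorname{tr}\mathcal I(\theta)\le3JQ\;\mathbb E\max_j\sum_{t=1}^N\psi_j(A_t)^2.$$

*Proof.* Condition on the revealed variables. The score of one sample has independent centered entries

$$\frac{\varepsilon_j\psi_j(A)}{1+\theta_j\varepsilon_j\psi_j(A)},$$

each with range at most $\frac83\psi_j(A)$. Let $s_i$ be the sum of the scores of player $i$, and let $M_i=\max_j\sum_t\psi_j(A_t)^2$, where the sum is over its samples. Hoeffding's lemma gives

$$\mathbb Ee^{\langle\lambda,s_i\rangle}\le e^{M_i\|\lambda\|^2}.$$

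For an event $E$ of positive probability, Jensen's inequality and optimization over $\lambda$ yield

$$\|\mathbb E[s_i\mid E]\|^2\le4M_i\ln(1/\mathbb P(E)).\tag{4}$$

The score of $\Pi$ is $\sum_i\bar s_i$, where $\bar s_i=\mathbb E[s_i\mid\Pi]$. By (a), the players remain independent given $\Pi$. Therefore, for $i\ne i'$,

$$\mathbb E\langle\bar s_i,\bar s_{i'}\rangle=\mathbb E\langle s_i,s_{i'}\rangle=0.$$

For the same reason, $\bar s_i$ is unchanged if we also condition on the other players' signs. With those signs fixed, (b) partitions the signs of player $i$ into at most $2^Q$ cells. Averaging (4) over the cells gives

$$\mathbb E\|\bar s_i\|^2\le4M_iQ\ln2\le3M_iQ.$$

Sum over the players and average over the revealed variables. ∎

#### 3.4.5 Adapting the family to the profile

We want $\sum_jc_j$ to be large while no single coordinate collects much information in a batch. We achieve both by taking $\psi$ to be the conditional mean of the gradient of $\frac12\Psi_N^2$ with respect to one sample.

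**Lemma 9.** Under the assumptions of Lemma 8, some problem in $\mathcal F$ has

$$\mathbb Ef(\hat x)-f^\star\ge\frac{c\,\rho_N^2}{\mu\,(JQ\ln(ed)+d\chi)}.$$

*Proof.* Write $Z_j=(\sum_{t\le N}A_{tj}^2)^{1/2}$ and $\Psi=\sum_jZ_j$. With $0/0=0$, define

$$\psi_j(a)=\mathbb E\Big[\Psi\frac{A_{1j}}{Z_j}\,\Big|\,A_1=a\Big],\qquad q_j(a)=\mathbb E\Big[\frac{A_{1j}^2}{Z_j^2}\,\Big|\,A_1=a\Big].$$

By exchangeability,

$$\sum_jc_j=\mathbb E\Big[\Psi\sum_j\frac{A_{1j}^2}{Z_j}\Big]=\frac{\mathbb E\Psi^2}N.\tag{5}$$

Also, $0\le q_j\le1$ and $\mathbb Eq_j(A)\le1/N$.

Removing the first sample decreases $\Psi$ by at most $\|A_1\|_1$, and the remaining quantity is independent of $A_1$. Conditional Cauchy–Schwarz therefore gives

$$\psi_j(a)^2\le2\big(\|a\|_1^2+\mathbb E\Psi^2\big)q_j(a).\tag{6}$$

By Lemma 1, we may take $\bar\psi^2=4\chi\,\mathbb E\Psi^2$.

Since $e^q\le1+(e-1)q$ on $[0,1]$,

$$\mathbb E\max_j\sum_tq_j(A_t)\le\ln\sum_j\mathbb Ee^{\sum_tq_j(A_t)}\le\ln d+e-1.$$

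Combine this with (6), $q_j\le1$ and $\sum_t\|A_t\|_1^2\le\Psi^2$. We obtain

$$\mathbb E\max_j\sum_t\psi_j(A_t)^2\le2(e+\ln d)\,\mathbb E\Psi^2.$$

Lemmas 7 and 8, together with (5), now give an error of at least

$$\frac{(\mathbb E\Psi^2/N)^2}{2\mu\,\mathbb E\Psi^2\,\big(6JQ(e+\ln d)+160d\chi\big)}.$$

Finally, $\mathbb E\Psi^2/N^2=\rho_N^2$. ∎

*Proof of Theorem 3.* Use blocks of $n$ steps, so that $N=n$ and $J\le2WT/n$. If $n=T$, no memory is passed between blocks and $Q=nB$. Otherwise $S\le2nB$, so $Q\le3nB$.

In both cases $JQ\le6WTB$. By assumption, $d\chi\le WTB$. Take the larger of the bounds in Lemma 9 and (3). ∎

### 3.5 Extension to all-reduce

Now each worker submits, at each step, an element of a fixed abelian group of size at most $2^B$. Only the sum appears on the board. The whole cluster thus delivers $B$ bits per step instead of $WB$.

**Theorem 10.** Fix any profile. Let $B\le S<\infty$ and $\nu=\lfloor S/B\rfloor$, and define

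$$V=\sigma^2+\frac1B\max_{u\in\{1,\dots,W\}}u\,\rho_{u^2\nu}^2.$$

1. If $T\ge\max\{W\nu,d\chi/B\}$ and $WT\ge dG^2/\sigma^2$, every all-reduce algorithm has expected error at least $cV/(\mu WT\ln(ed))$ on some problem in $\mathcal F$.
2. If $B\ge C\ell^4$ and $T\ge C\kappa\ell^4(WS+d)/B$, an all-reduce algorithm that knows the profile has expected error at most $C\ell^7V/(\mu WT)$ on every problem in $\mathcal F$.

*Proof of part 1.* Fix $u$. Split the workers into $\lceil W/u\rceil$ teams of size at most $u$, and split time into blocks of $n=u\nu$ steps.

A player is now one team during one block. Its record contains the team's sum at each step and the memory states of its members at the end of the block. Properties (a) and (b) hold as before, with

$$N=u^2\nu,\qquad Q\le nB+uS\le3nB,\qquad J\le4WT/N.$$

Hence $JQ\le12WTB/u$, and $d\chi\le TB\le WTB/u$. Apply Lemma 9, maximize over $u$, and combine with (3). ∎

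For part 2, frequent and rare entries must be flushed at different rates. We use periods proportional to the inverse square root of the frequency, as in broadcast scheduling (Ammar and Wong, 1985).

*Proof of part 2.* Set $r=\lfloor\nu B/(24\ell^3)\rfloor$ and $r'=\lfloor r/\ell\rfloor\ge1$.

**Classes of entries.** Let $\tau_0=0$, $\tau_b=2^{b-1}\Delta$ for $b\ge1$, and $h_b=\tau_{b+1}-\tau_b$. A gradient entry $y$ is the sum of its layers

$$\operatorname{sign}(y)\big(\min\{|y|,\tau_{b+1}\}-\tau_b\big)_+,\qquad\tau_b<G.$$

There are at most $\ell$ layers. Round layer $b$ without bias to $\{0,\pm h_b\}$, keeping zero at zero. Call $(j,b)$ an *item*. It can be nonzero only if $A_j>\tau_b$.

Let $p_0$ be the largest power of two not exceeding $\sigma/(dGWT)$. The *frequency* of item $(j,b)$ is the least power of two that is at least $\max\{p_0,\mathbb P(A_j>\tau_b)\}$. A *class* consists of the items with the same layer and frequency. There are at most $\ell^2$ classes.

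For a class with $D$ items, height $h=h_b$ and frequency $p$, we claim that

$$hD\min\{p,\sqrt{p/N}\}\le3\rho_N\qquad\text{for }N\le WT.\tag{7}$$

If $b=0$ or $p=p_0$, the left side is at most $\sigma/\sqrt N\le\rho_N$. Otherwise each of the $D$ coordinates exceeds $h$ with probability greater than $p/2$, and Fact 4 gives (7).

Let $Y$ count the nonzero items of the class in one sample. We have $hY\le\|A\|_1$ for $b\ge1$, and $hY\le\sigma$ for $b=0$. Also, $\sum_bh_b^2\mathbf 1\{A_j>\tau_b\}\le\Delta^2+\frac43A_j^2$. Hence

$$h^2\mathbb EY^2\le\nu\rho_\nu^2,\qquad\sum_{\text{classes}}h^2\mathbb EY\le3\sigma^2.\tag{8}$$

**Schedule.** For each class, let $u$ be the largest integer in $[1,W]$ with $u^2\nu p\le1$, or $u=1$ if there is none. Put

$$n=u\nu,\quad N=un,\quad\beta=\min\{1,Np\},\quad D'=\lfloor ur/\beta\rfloor,\quad\gamma=\lceil D/D'\rceil.$$

Note that $N\le W^2\nu\le WT$. A round lasts $2P$ steps, where $P=W\nu+\lceil2d\nu/r\rceil\ge\gamma n$. The iterate is fixed during the round.

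Using shared randomness, partition each class uniformly into $\gamma$ groups whose sizes differ by at most one. Each group has at most $D'$ items. All workers activate the groups in the same cyclic order, for periods of $n$ steps, and complete as many cycles as fit in the first $P$ steps. Every item is thus active for at least $WP/(2\gamma)$ samples.

If a sample has $y>0$ nonzero items in the active group, split them into $\lceil y/r'\rceil$ parts of size at most $r'$. Keep one part uniformly at random and multiply it by the number of parts. This is unbiased, with second moment at most $h^2(y+y^2/r')$.

Each worker adds the kept values, in units of $h$, into a table of $6r$ entries. It discards insertions that would overflow the table. The table is transmitted during the next period.

**Memory and bandwidth.** If $\nu p>1$, then $D'=r$ and no table overflows. Otherwise the expected number of insertions in a period is at most $nD'p\le r$, and each sample contributes at most $r'$. By Fact 5, a table overflows with probability at most $2^{-6\ell}$.

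The sum of the workers' tables has at most $6ur$ nonzero entries:

- If $\nu p>1$, it has at most $D'=r$.
- If $\nu p\le1$ and $u<W$, maximality of $u$ gives $Np>1/4$, so $D'\le4ur$.
- If $u=W$, it is a sum of $W$ tables of size $6r$.

Choose a prime $q$ with $2dWT<q\le2^\ell$. The entries of the sum have magnitude at most $dWT$. By Fact 6, the sum can be recovered from $12ur$ linear measurements over $\mathbb F_q$, which all-reduce computes.

Give each class $\lfloor B/\ell^3\rfloor$ field elements per step. This supplies at least $12ur$ elements per period. Two tables per class, at $2\ell$ bits per entry, use at most $24r\ell^3\le S$ bits.

**Variance.** First consider the ideal run with unlimited tables and exact sums. Estimate each item by its average over the samples for which it was active. Adding the layers and $\mu x$ gives an unbiased estimate of $\nabla f(x)$.

Two items share a group with probability at most $1/\gamma$. If $Y_1,\dots,Y_\gamma$ are the group counts of a generic sample, then

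$$\mathbb E\sum_gY_g^2\le\mathbb EY+\mathbb EY^2/\gamma.$$

The mean squared error of the class is therefore at most

$$\frac2{WP}\Big(2\gamma h^2\mathbb EY+\frac{h^2\mathbb EY^2}{r'}\Big).$$

Using $\gamma\le1+2D\beta/(ur)$, $\mathbb EY\le Dp$ and (7), we get

$$\gamma h^2\mathbb EY\le h^2\mathbb EY+\frac{2h^2D^2p\beta}{ur}\le h^2\mathbb EY+\frac{18\nu}r\,u\rho_N^2.$$

Sum over the classes and apply (8) and $\nu/r'\le C\ell^4/B$. Each coordinate has at most $\ell$ layers, so Cauchy–Schwarz costs one more factor $\ell$. The variance of the gradient estimate is at most

$$v=C\ell^7V/(WP).$$

Lemma 6, with $K=\kappa$ and $R=\lfloor T/(4P)\rfloor\ge2\kappa\ell$, gives the claimed bound for the ideal run.

**Overflow.** The actual run agrees with the ideal run except with probability $WT\ell^22^{-6\ell}$. In either run, each item estimate has magnitude at most $hd$. Since $\sum_bh_b\le2G$, the iterates satisfy $\|x_t\|_\infty\le2dG/\mu$.

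The error is thus always at most $5\kappa d^3G^2/\mu$. As $\kappa\le T$, the choice of $\ell$ makes the contribution of overflow at most $\sigma^2/(\mu WT)$. ∎

### 3.6 Discussion

Define the *effective sparsity of a batch* by $s(n)=n\rho_n^2/\sigma^2$. By Lemma 1, it lies between $1$ and $d$. For $S\ge B$, under the conditions of Theorems 3 and 4, the optimal slowdown relative to uncompressed SGD is

$$1+\frac{s(\lfloor S/B\rfloor)}S$$

up to logarithms. The uncompressed rate is attainable, in this sense, exactly when the effective support of $S/B$ gradients fits in the memory. This quantity can be estimated from data before training.

Theorem 3 also constrains top-$k$ with an unlimited buffer. Under its hypothesis on $WT$, no method reaches the uncompressed rate at time $T$ unless $\rho_T^2=O(B\sigma^2\log d)$.

The lower bounds take the worst case over problems with a given profile. A particular objective whose gradient signs are strongly correlated across coordinates may be easier. We do not claim that the logarithmic factors or the required horizons are optimal.

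## 4 Examples

### 4.1 Binary features

Suppose that $A\in\{0,1\}^d$ has exactly $s$ ones, with arbitrary dependence, and let $p_j=\mathbb P(A_j=1)$. Then $\sigma^2=s$ and $\chi=1$. Moreover,

$$\rho_n\asymp\sum_j\min\{p_j,\sqrt{p_j/n}\}.\tag{9}$$

Indeed, Fact 4 gives this estimate for $\mathbb E\Psi_n/n$. Replacing one sample changes $\Psi_n$ by at most $s$, so the Efron–Stein inequality gives $\operatorname{Var}\Psi_n\le ns^2$. By Lemma 1, $ns^2\le(\mathbb E\Psi_n)^2$, and (9) follows.

For Zipf frequencies $p_j\asymp\min\{1,(s/j)^\alpha\}$ with fixed $1<\alpha<2$, split the sum at $j=sn^{1/\alpha}$. Whenever $d\ge sn^{1/\alpha}$, this gives

$$\rho_n\asymp s\,n^{1/\alpha-1}.$$

### 4.2 Resulting rates

For $S\ge B$, under the hypotheses of the theorems, the optimal slowdown is one plus the entry below, up to logarithms. The last row assumes $d\ge s(W^2S/B)^{1/\alpha}$.

| Profile | Separate messages | All-reduce |
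|---|---|---|
| Dense, $s=d$ | $d/S$ | $d/S$ |
| Uniform, $p_j=s/d$ | $\min\{s/B,\ d/S\}$ | $\min\{Ws/B,\ \sqrt{sd/(SB)},\ d/S\}$ |
| Zipf | $(s/B)(B/S)^{2-2/\alpha}$ | $W^{\max\{0,\,4/\alpha-3\}}(s/B)(B/S)^{2-2/\alpha}$ |

With uniform features and separate messages, memory gives no polynomial gain until $S$ reaches $Bd/s$. Under all-reduce, memory and bandwidth instead combine through their product. Having $SB$ of order $sd$ suffices, up to logarithms, for any number of workers.

With Zipf features and $B\le s$, the memory needed to remove the slowdown with separate messages is, up to logarithms,

$$S=B\,(s/B)^{\alpha/(2\alpha-2)}.$$

For $\alpha=3/2$, this is $s^{3/2}/\sqrt B$. The vocabulary size enters only through logarithms. At this memory size and for large $d$, the better of the two guarantees $s/B$ and $d/S$ still loses the factor $s/B$.

## Conclusion

For every bounded gradient profile and sufficiently long horizons, we determined up to logarithms how memory, bandwidth and the number of workers govern regularized smooth convex optimization. One sequence, $\rho_n$, describes both separate messages and all-reduce. With separate messages, a single unbiased sketch is near-optimal for all profiles.

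It remains open whether the all-reduce rate can be attained over the same horizons without knowing the profile, and how the rates change when downloads are also charged.

## Appendix A: Useful facts

**Fact 1** (Candès, 2008; Baraniuk et al., 2008). For $d\ge2$ and $r\ge1$, there is a matrix $\Phi$ with entries $\pm1$ and at most $Cr\log d$ rows such that, for every $v\in\mathbb R^d$,

$$\|\operatorname{Rec}(\Phi v)-v\|\le Cr^{-1/2}\|v-\operatorname{top}_r(v)\|_1.$$

Here $\operatorname{top}_r$ keeps the $r$ entries of largest magnitude, and $\operatorname{Rec}(y)$ minimizes $\|z\|_1$ subject to $\Phi z=y$. We choose a basic solution, which has at most as many nonzero entries as $\Phi$ has rows. For $r\ge d/2$, an invertible sign matrix suffices.

**Fact 2.** For independent square-integrable vectors $X_t$,

$$\mathbb E\Big\|\sum_t(X_t-\mathbb EX_t)\Big\|_1^2\le4\,\mathbb E\Big(\sum_j\Big(\sum_tX_{tj}^2\Big)^{1/2}\Big)^2.$$

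*Proof.* Symmetrization bounds the left side by $4\mathbb E\|\sum_t\epsilon_tX_t\|_1^2$, with independent uniform signs $\epsilon_t$. Apply the triangle inequality in $L^2$ of the signs. ∎

**Fact 3** (van Trees inequality; Gill and Levit, 1995). Give the coordinates of $\theta$ independent priors with density $b^{-1}\cos^2(\pi t/(2b))$ on $[-b,b]$. In a regular model, every estimator satisfies

$$\mathbb E(\hat\theta_j-\theta_j)^2\ge\big(\mathbb E\mathcal I_{jj}(\theta)+\pi^2/b^2\big)^{-1}.$$

**Fact 4.** If $Y$ is binomial with mean $y$, then

$$2^{-1/2}\min\{y,\sqrt y\}\le\mathbb E\sqrt Y\le\min\{y,\sqrt y\}.$$

*Proof.* The upper bound follows from $\sqrt Y\le Y$ and Jensen's inequality. Hölder's inequality gives $y^3\le(\mathbb E\sqrt Y)^2\,\mathbb EY^2$, and $\mathbb EY^2\le y+y^2$. ∎

**Fact 5** (Chernoff bound). If $X$ is a sum of independent variables in $[0,b]$ and $a\ge6\mathbb EX$, then $\mathbb P(X\ge a)\le2^{-a/b}$.

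**Fact 6.** Let $q>d$ be prime. A vector $y\in\mathbb F_q^d$ with at most $k$ nonzero entries is determined by the sums $\sum_jy_jj^i$ for $0\le i<2k$.

*Proof.* The difference of two candidates has at most $2k$ nonzero entries. Any set of at most $2k$ columns of this Vandermonde matrix is linearly independent. ∎
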